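# Reasoning Without Masking: A Short Proof of the BAPO Bounds on Chain-of-Thought Token Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain-of-thought (CoT) reasoning lets a language model solve harder problems at the price of a longer output. Tomlinson, Schnabel, Swaminathan and Neville (2026) showed that this price is at least linear in the bounded attention prefix oracle (BAPO) model for three tasks: binary majority, triplet matching, and graph reachability. Their proof designs a separate adaptive adversary for each task. We prove all three bounds with no adaptive construction. If attention ignores the differences between two inputs, then every token-by-token mixture of them produces the same reasoning, given the same prefix summary. When the reasoning is short, a random pair of neighboring inputs has this property. Each task then requires only an explicit constant-length gadget. The proof is self-contained and uses one induction, a union bound, and the pigeonhole principle.

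## 1. Introduction

Large language models spend much of their inference budget on intermediate reasoning tokens, so it is useful to know when a reasoning chain cannot be shortened. The BAPO model of Schnabel et al. (2025) makes this question precise. At each step, the early part of the context can influence the next token only through an $a$-bit summary and $b$ attended tokens. The main result of Tomlinson et al. (2026, Theorems 4.1–4.3) is that, for constant $a$ and $b$, the problems $\text{Majority}$, $\text{Match3}_n$ and $\text{Reachability}$ each need linearly many CoT tokens.

Their proof, the only earlier one we know of, builds the input while simulating the model. It greedily plants *masking tokens* that will absorb all attention, and it must keep the unfinished input extendable to a hard instance. This takes a different procedure for each problem. One budgets zeros and ones, another maintains a shrinking set of admissible residues and then invokes a packing lemma, and the third maintains partial matchings in a layered graph.

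Is this construction necessary? We show that it is not. We divide the input into segments, give each segment two fixed versions, and choose the versions by coin flips. A short CoT is unlikely to attend to a random segment in either of its versions. Because attention scores one token at a time, it then also misses every *mixture* of the two versions. Mixtures can change the answer even when switching versions does not. For example, $10$ and $01$ contribute equally to a majority vote, but their mixtures include $00$ and $11$. Only the summary is left to tell the mixtures apart, and it has too few values.

All reasoning about the model is thus contained in two short lemmas (Section 4.1). What remains for each problem is to write down its segments and read off the correct answers (Appendix A).

## 2. Background

We use the model of Schnabel et al. (2025) with real-valued attention scores, as in Tomlinson et al. (2026). Write $[n]=\{1,\dots,n\}$.

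### 2.1. Single-step BAPO

**Definition 2.1.** An *$(a,b)$-BAPO* over an alphabet $\Gamma$ consists of three arbitrary functions: a prefix oracle $f$, an attention function $g$, and a suffix oracle $h$. Given a prefix $x\in\Gamma^k$ and a nonempty suffix $w\in\Gamma^*$, it acts as follows.

- The prefix is compressed to a *summary* $f(x)\in\{0,1\}^a$.
- Each prefix token, paired with its position as $(x_d,d)$, gets a score $g(w,k,x_d,d)\in[0,1]$. The *attended set* $G$ consists of the $b$ highest-scoring tokens of positive score, or all tokens of positive score if there are fewer than $b$.
- The output is $h(f(x),G,w,k)\in\Gamma$.

The BAPO *solves* $p'$ if its output is $p'(xw)$ wherever the string is split and however ties are broken.

### 2.2. BAPO-CoT

**Definition 2.2.** An *$(a,b)$-BAPO-CoT* for a problem $p$ over $\Sigma$ is an $(a,b)$-BAPO solving some next-token function $p'$ over an alphabet $\Gamma\supseteq\Sigma\cup\{\square\}$. Starting from an instance $z$, it repeatedly appends its output to the current string. It must eventually output the halt token $\square$, and the token generated just before the first $\square$ must be $p(z)$. The tokens generated before $\square$, including the answer, are its *CoT tokens*.

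### 2.3. Problems

**Definition 2.3.** $\text{Majority}$ asks whether more than half of $n$ given bits are ones.

**Definition 2.4.** $\text{Match3}_n$ over $\mathbb Z_q^n$ asks, given $z_1\dots z_n$, whether $z_i+z_j+z_n\equiv0\pmod q$ for some $i<j<n$.

**Definition 2.5.** An instance of $\text{Reachability}$ lists $m$ directed edges in any order, one token per edge, and then a source node and a target node. It asks whether a directed path leads from the source to the target.

## 3. BAPO Token Complexity

Fix constants $a$ and $b$. The *token complexity* of a problem at a given size is the least $T$ such that some $(a,b)$-BAPO-CoT solves every instance of that size with at most $T$ CoT tokens. A different BAPO-CoT may be used at each size.

### 3.1. Summary of Results

Table 1 lists the bounds. They are those of Tomlinson et al., with a wider range of moduli for $\text{Match3}_n$. We place no limit on $|\Gamma|$ and no condition on $f$, so the bounds also cover their self-consistent BAPOs, which are BAPOs with a restricted prefix oracle.

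*Table 1. Lower bounds for constant $a$ and $b$.*

| Problem | Lower bound | Instances in the earlier proof | Instances here |
|---|---|---|---|
| $\text{Majority}$ | $\Omega(n)$ (Thm. 4.5) | $n$ bits | $n$ bits |
| $\text{Match3}_n$ | $\Omega(n)$ (Thm. 4.6) | modulus $n^2$ | any modulus $q\ge 2n-2$ |
| $\text{Reachability}$ | $\Omega(m)$ (Thm. 4.7) | paths of length $\Theta(m)$ | paths of length two |

## 4. Lower Bounds on Token Complexity

We first prove a general criterion and then apply it to the three problems.

### 4.1. Lower Bounds via Hybrids

The argument has three steps:

1. Find two prefixes whose differences are never attended to.
2. Deduce that the reasoning on any mixture of them is determined by the summary and the suffix.
3. Find two mixtures that share a summary but require different answers.

We do not know in advance which summary the mixtures will share, so we run the model with each possible summary, as Tomlinson et al. do. Fix a BAPO-CoT $(f,g,h)$ and a budget $T$.

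**Definition 4.1.** Let $x$ be a prefix of length $k$, let $c\in\{0,1\}^a$, and let $s$ be a nonempty suffix. The *run* $(x,c,s)$ starts with $w=s$ and performs the following step $T$ times, without stopping at $\square$. Rank the tokens of $x$ by their scores under $w$, breaking ties in favor of earlier positions. Form the attended set $G$, and append $h(c,G,w,k)$ to $w$. The $T$ appended tokens are the run's *transcript*.

When $c=f(x)$, this is the actual computation on $xs$ until it halts, with the split held just after $x$. So if the BAPO-CoT solves $xs$ with at most $T$ CoT tokens, then **the transcript of $(x,f(x),s)$ determines $p(xs)$**. The answer is the token before the first $\square$, or the last token if there is no $\square$.

A *hybrid* of two strings $x,x'$ of equal length is a string $y$ of that length with $y_d\in\{x_d,x'_d\}$ at every position $d$.

**Lemma 4.2.** *Suppose that neither of the runs $(x,c,s)$ and $(x',c,s)$ ever attends to a position where $x$ and $x'$ differ. Then the run $(y,c,s)$ has the same transcript for every hybrid $y$ of $x$ and $x'$.*

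*Proof.* Let $D$ be the set of positions where $x$ and $x'$ differ. Assume inductively that the runs on $x$, $x'$ and $y$ have appended the same tokens so far. At the next step, all three then rank token–position pairs by the same rule.

Take $d\in D$. By symmetry, assume $y_d=x_d$. The run on $x$ does not attend to $(x_d,d)$, so this token either has score zero or is outranked by $b$ tokens that the run does attend to. Those $b$ tokens lie outside $D$, so they also occur in $y$. In either case, the run on $y$ does not attend to position $d$.

Each of the three runs therefore selects its attended set from outside $D$, where the three prefixes coincide. They select the same set, so $h$ appends the same token. ∎

Next we need a supply of pairs $x,x'$.

**Definition 4.3.** For each $i\in[N]$, let $\alpha_i\ne\beta_i$ be strings of equal length, the two *versions* of *segment* $i$. A *pure prefix* is a concatenation $\gamma_1\cdots\gamma_N$ with each $\gamma_i\in\{\alpha_i,\beta_i\}$. Two pure prefixes are *neighbors* if they differ in exactly one segment. Given a finite set $S$ of nonempty suffixes, the *answer vector* of a prefix $y$ is $(p(ys))_{s\in S}$.

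**Lemma 4.4.** *Suppose that the hybrids of each pair of neighbors have more than $2^a$ distinct answer vectors. If an $(a,b)$-BAPO-CoT solves $ys$ with at most $T$ CoT tokens for every such hybrid $y$ and every $s\in S$, then*
$$2^{a+1}\,|S|\,b\,T\ \ge\ N.$$

*Proof.* Say that a pure prefix $x$ *sees* segment $i$ if some run $(x,c,s)$, with $c\in\{0,1\}^a$ and $s\in S$, attends to a position in that segment. Each pure prefix sees at most $R=2^a|S|bT$ segments. Assume that $2R<N$.

Choose a pure prefix $x$ and an index $i\in[N]$ uniformly and independently, and obtain $x'$ by switching the version of segment $i$. Then $x'$ is also uniform and independent of $i$. So each of $x$ and $x'$ sees segment $i$ with probability at most $R/N<1/2$, and we can fix an outcome in which neither does.

By the pigeonhole principle, these neighbors have two hybrids $y,y'$ with different answer vectors and the same summary $c=f(y)=f(y')$. For each $s\in S$, Lemma 4.2 shows that $(y,c,s)$ and $(y',c,s)$ have the same transcript, so $p(ys)=p(y's)$. The two answer vectors are therefore equal, a contradiction. ∎

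### 4.2. BAPO-CoT Token Complexity Lower Bounds

Lemma 4.4 gives a linear bound whenever there are linearly many segments and constantly many suffixes. For each problem, we choose two versions that have no effect on the answer until they are mixed.

- For $\text{Majority}$, they are a balanced string and its complement. Mixing them shifts the count.
- For $\text{Match3}_n$, one holds a negative number and the other holds its positive partners. Mixing them creates matches.
- For $\text{Reachability}$, they are a star with all edges pointing inward and the same star with all edges pointing outward. Mixing them opens paths through the center.

In each theorem, $T$ is the worst-case number of CoT tokens used by an $(a,b)$-BAPO-CoT that solves all instances of the stated size. Appendix A gives the three verifications.

**Theorem 4.5.** *For $\text{Majority}$ on $n\ge2^{a+2}$ bits,*
$$2^{2a+1}\,b\,T\ \ge\ \lfloor n/2^{a+1}\rfloor-1 .$$
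*Hence its token complexity is $\Omega(n)$.*

**Theorem 4.6.** *For $\text{Match3}_n$ over $\mathbb Z_q^n$ with $n>(a+1)(a+2)$ and $q\ge2n-2$,*
$$2^{a+1}(a+1)\,b\,T\ \ge\ \lfloor (n-1)/(a+2)\rfloor .$$
*Hence its token complexity is $\Omega(n)$ for these moduli, and in particular for $q=n^2$.*

**Theorem 4.7.** *For $\text{Reachability}$ on graphs with $m\ge a+2$ edges,*
$$2^{a+1}(a+1)\,b\,T\ \ge\ \lfloor m/(a+2)\rfloor .$$
*Hence its token complexity is $\Omega(m)$. The bound holds on any fixed set of at least $\lfloor m/(a+2)\rfloor+a+3$ nodes.*

## 5. Related Work

The three linear bounds are due to Tomlinson et al. (2026), who extend the single-step masking method of Schnabel et al. (2025). We keep several of their ideas: holding the split fixed, simulating every summary and suffix, and ending with a collision of $f$. The threshold suffixes for $\text{Majority}$ are also theirs, as is the use of $a+1$ suffixes with one optional match each for $\text{Match3}_n$. Our contribution is to replace their three masking procedures, the packing lemma and the layered graphs with hybrids of random neighbors.

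The ingredients of our lemmas have classical counterparts. That few queries are likely to miss a random location underlies the hybrid argument of Bennett et al. (1997). Counting queries from both ends of a related pair of inputs is the idea of Aaronson's (2006) relational adversary, which builds on Ambainis (2002). Combining two inputs into a third with the same transcript and a different answer is the cut-and-paste step of fooling-set arguments, such as the one for set disjointness (Kushilevitz and Nisan, 1997).

Several papers bound CoT length for hard-attention transformers. Amiri et al. (2025) use input restrictions, following Hahn (2020). Barceló et al. (2025) identify single-layer CoT length with decision-tree rank, which they bound by adversary and communication arguments. Baliga and Kim (2026) prove average-case bounds for multiplication through polynomial approximation. They too use the fact behind Lemma 4.2, that a top-$k$ selection can be checked against one unselected position at a time. These models have no prefix oracle, and our proof uses none of their results.

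## 6. Discussion

The three lower bounds have a common cause. A short reasoning chain leaves some constant-length segment unattended, and the mixtures of that segment carry more relevant information than the summary can hold.

**Implications for further lower bounds.** The hypothesis of Lemma 4.4 concerns only the problem's answers. It can be checked for a new task without reference to attention scores or reasoning chains. The proof also uses just one split and one fixed tie-breaking rule, so the bounds do not rely on adversarial ties.

**Limitations and open questions.** Our constants decay exponentially in $a$, as do those implicit in the earlier proofs. Ours are smaller by a factor of about $2^a$ for $\text{Majority}$ and about $(a+2)/2$ for $\text{Match3}_n$, which does not affect the constant-bandwidth statements. Both $\text{Reachability}$ proofs use graphs with $\Theta(m)$ nodes; the earlier one uses $m+2a+4$. Neither settles whether $\Omega(m)$ tokens are needed on graphs with only $O(\sqrt m)$ nodes.

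## References

Aaronson, S. Lower bounds for local search by quantum arguments. *SIAM Journal on Computing*, 35(4), 2006.

Ambainis, A. Quantum lower bounds by quantum arguments. *Journal of Computer and System Sciences*, 64(4), 2002.

Amiri, A., Huang, X., Rofin, M., and Hahn, M. Lower bounds for chain-of-thought reasoning in hard-attention transformers. *ICML*, 2025. arXiv:2502.02393.

Baliga, K. and Kim, R. The scratchpad complexity of autoregressive multiplication with hard attention. arXiv:2611.35367, 2026.

Barceló, P., Kozachinskiy, A., and Steifer, T. Ehrenfeucht–Haussler rank and chain of thought. *ICML*, 2025. arXiv:2501.12997.

Bennett, C. H., Bernstein, E., Brassard, G., and Vazirani, U. Strengths and weaknesses of quantum computing. *SIAM Journal on Computing*, 26(5), 1997.

Hahn, M. Theoretical limitations of self-attention in neural sequence models. *Transactions of the Association for Computational Linguistics*, 8, 2020.

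Kushilevitz, E. and Nisan, N. *Communication Complexity*. Cambridge University Press, 1997.

Schnabel, T., Tomlinson, K., Swaminathan, A., and Neville, J. Lost in transmission: When and why LLMs fail to reason globally. arXiv:2505.08140, 2025.

Tomlinson, K., Schnabel, T., Swaminathan, A., and Neville, J. Reasoning about reasoning: BAPO bounds on chain-of-thought token complexity in LLMs. *ICML*, 2026. arXiv:2602.02909.

## A. Proofs

Each proof specifies $N$ segments and suffixes $S=\{s_1,\dots,s_K\}$. It then exhibits more than $2^a$ answer vectors among the hybrids of an arbitrary pair of neighbors. Lemma 4.4 gives $2^{a+1}KbT\ge N$, which is the stated inequality.

*Proof of Theorem 4.5.* Let $K=2^a$ and $N=\lfloor n/(2K)\rfloor-1$, and take
$$\alpha_i=1^K0^K,\qquad \beta_i=0^K1^K .$$
This leaves $\ell=n-2KN\ge2K$ positions for the suffix. For $t\in[K]$, let $s_t$ be a string of length $\ell$ with $\lfloor\ell/2\rfloor+1-t$ ones.

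Consider neighbors differing in segment $i$. For $0\le j\le K$, let $y_j$ be the hybrid whose $i$th segment is $1^{K+j}0^{K-j}$. It has $KN+j$ ones, so $y_js_t$ has $\lfloor n/2\rfloor+1+j-t$ ones. This is a majority exactly when $t\le j$. We obtain $K+1>2^a$ answer vectors. ∎

*Proof of Theorem 4.6.* Let $K=a+1$ and $N=\lfloor(n-1)/(K+1)\rfloor$, so that $N\ge K$. Take the following segments of length $K+1$, with entries read modulo $q$:
$$\alpha_i=(-Ki,\ 0,\ \dots,\ 0),\qquad \beta_i=(0,\ Ki+1,\ \dots,\ Ki+K).$$
For $t\in[K]$, the suffix $s_t$ pads the input with zeros to length $n-1$ and ends with $-t$.

For any two of the integers $u,v$ listed in the segments or the padding,
$$|u+v-t|<2K(N+1)\le2(K+1)N\le q .$$
A match therefore means that $u+v=t$ over the integers. Every positive entry exceeds $K$, so a match must consist of a positive entry $Ki+j$ and a negative entry $-Ki'$. Then $K(i-i')=t-j$, and $|t-j|<K$ forces $i'=i$ and $j=t$. So there is a match exactly when some segment $i$ contains both $-Ki$ and $Ki+t$. Neither $\alpha_i$ nor $\beta_i$ contains both.

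Consider neighbors differing in segment $i$. For $J\subseteq[K]$, let $y_J$ be the hybrid whose nonzero entries in that segment are $-Ki$ and the numbers $Ki+j$ with $j\in J$. Then $y_Js_t$ has a match exactly when $t\in J$. We obtain $2^K>2^a$ answer vectors. ∎

*Proof of Theorem 4.7.* Let $K=a+1$, and write $m=(K+1)N+r$ with $0\le r\le K$. Use the $N+K+2$ nodes $\sigma,\tau_1,\dots,\tau_K,v_0,\dots,v_N$, leaving any other nodes isolated. For $i\in[N]$, take
$$\alpha_i=(\sigma,v_i)(\tau_1,v_i)\cdots(\tau_K,v_i),\qquad \beta_i=(v_i,\sigma)(v_i,\tau_1)\cdots(v_i,\tau_K).$$
For $t\in[K]$, the suffix $s_t$ lists the $r$ padding edges $(\tau_1,v_0),\dots,(\tau_r,v_0)$, followed by the source $\sigma$ and the target $\tau_t$.

Consider neighbors differing in segment $i$. For $J\subseteq[K]$, let $y_J$ be the hybrid whose $i$th segment contains $(\sigma,v_i)$, the edges $(v_i,\tau_j)$ for $j\in J$, and the edges $(\tau_j,v_i)$ for $j\notin J$.

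Every edge has exactly one endpoint among $v_0,\dots,v_N$. Each of these nodes other than $v_i$ lacks either incoming or outgoing edges, so no path passes through it. The only possible simple path from $\sigma$ to $\tau_t$ is thus $\sigma\to v_i\to\tau_t$, and it exists exactly when $t\in J$. We obtain $2^K>2^a$ answer vectors. ∎
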